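\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Acceleration in factored gradient descent\\ up to the critical radius of matrix sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Nesterov's method on the factor of a positive semi-definite matrix $X^\star$ of rank $r$, observed through a linear map with any restricted isometry constant $\delta=\delta_{2r}<1$. Let $\kappa=\frac{1+\delta}{1-\delta}$, let $\tau$ be the condition number of $X^\star$, and let $\rho_\star^2=\frac{2(1-\delta^2)}{2-\delta^2}\sigma_r(X^\star)$.
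$i)$ From every point within distance $(1-\gamma)\rho_\star$ of the optimal factors, the method reaches relative error $\varepsilon$ in $O(\gamma^{-3/2}\sqrt{\kappa\tau}\log(1/\varepsilon))$ iterations, without restarts or projections.
$ii)$ The radius $\rho_\star$ is exact, and the order $\sqrt{\kappa\tau}$ is optimal among methods that combine factored gradients with bounded scalar weights.
$iii)$ Acceleration persists under measurement noise.
$iv)$ With a fixed $r\times r$ preconditioner and a closer start, $O(\sqrt\kappa\log(1/\varepsilon))$ iterations suffice for every $\tau$.
\end{abstract}

On smooth, strongly convex problems, Nesterov's momentum replaces the condition number in the iteration count by its square root \cite{nesterov}. The same recursion is routinely applied to low-rank factorizations, where the classical proof breaks down. The minimizers form a curved set, and the minimizer nearest to the iterate changes at every step.

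Ajayi et al.\ \cite{ajayi} analyzed this recursion for matrix sensing and named it Accelerated Procrustes Flow. Their theorem assumes $\delta\le1/10$, $\tau\le50$, a momentum parameter $\mu<10^{-3}$, and an initial distance of at most $\sigma_r(X^\star)^{1/2}/(10^3\sqrt{\kappa\tau})$. It gives the rate of plain gradient descent, up to an additive error $O(\mu)$. Accelerated rates are known $i)$ for modified schemes in small regions \cite{lilin,zhou}, and $ii)$ for the unmodified scheme in a neighborhood of unspecified size \cite{fengyuan}. These results leave open how far from the solution momentum still accelerates.

This paper determines that distance. We prove the following.
\begin{itemize}
\item The recursion converges exactly, at the rate $1-\Omega(1/\sqrt{\kappa\tau})$, for all $\delta<1$ and all $\tau$, from within any fixed fraction of $\rho_\star$ (Theorem~\ref{thm:main}). To our knowledge, this region is larger than those previously established even without momentum.
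\item A non-optimal stationary point can occur at distance exactly $\rho_\star$, and the order of the rate cannot be improved by other step sizes or momentum rules (Theorem~\ref{thm:lower}).
\item The argument extends to noisy measurements (Theorem~\ref{thm:noise}), a case left open in \cite{ajayi}. It also extends to a preconditioned recursion (Theorem~\ref{thm:prec}), whose iteration count has order $\sqrt\kappa$, compared with $\kappa$ for scaled gradient descent \cite{tong}.
\end{itemize}
All of the results concern a known rank and a start in the stated region. We do not treat random initialization, and we do not claim that the dependence on $\gamma$ or the numerical constants in the rates are optimal.

\section{Setup}
Let $X^\star=U^\star U^{\star\top}$, where $U^\star\in\R^{n\times r}$ has rank $r$. Write $\sigma_1\ge\dots\ge\sigma_r>0$ for the nonzero eigenvalues of $X^\star$, and $\tau=\sigma_1/\sigma_r$. The sensing map is $(\A(X))_i=\ip{A_i}{X}$ for symmetric $A_1,\dots,A_m$, with adjoint $\A^\dagger(x)=\sum_ix_iA_i$. Except in Theorem~\ref{thm:noise}, the data are $y=\A(X^\star)$.

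\begin{definition}[Restricted isometry property \cite{recht}]
The map $\A$ has the RIP with constant $\delta\in[0,1)$ if every symmetric $X$ of rank at most $2r$ satisfies
\[
(1-\delta)\|X\|_F^2\le\|\A(X)\|_2^2\le(1+\delta)\|X\|_F^2 .
\]
\end{definition}
We assume this throughout and put $\kappa=(1+\delta)/(1-\delta)$. The factored objective and its gradient are
\[
g(U)=\tfrac14\|\A(UU^\top)-y\|_2^2,\qquad \nabla g(U)=\A^\dagger\big(\A(UU^\top)-y\big)U .
\]

\section{The Accelerated Recursion and Main Results}

\noindent\textbf{Preliminaries.}
The optimal factors form the set $\M=\{U^\star R: R\in\R^{r\times r},\ R^\top R=I\}$. We define the distance to this set and the \emph{critical radius} by
\[
d(U)=\min_{P\in\M}\|U-P\|_F,\qquad \rho_\star=\sqrt{\frac{2(1-\delta^2)}{2-\delta^2}}\;\sigma_r^{1/2}.
\]
The radius does not depend on $n$, $r$ or $\tau$, and $\rho_\star\le\sigma_r^{1/2}$.

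\medskip
\noindent\textbf{The algorithm.}
Algorithm~\ref{alg} is the recursion of \cite{ajayi} with an optional warm-up of the momentum. For $t_1=T$ we have $\mu_i=\mu$ for all $i$, which is exactly their method. For $t_1=0$, the momentum starts as $\mu_i=(i-1)/(i+6/\gamma)$, a schedule familiar from convex optimization \cite{su}, and levels off at $\mu$.

\begin{algorithm}[h]
\caption{Accelerated Procrustes Flow with optional warm-up}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $U_0$, $\eta>0$, $\mu\in[0,1)$, $\gamma\in(0,1)$, and $t_1\in[0,T]$, where $T=\mu/(1-\mu)$.
\STATE Put $Z_0=U_0$. For $i\ge1$ put $t_{i+1}=\min\{T,\,t_i+\gamma/6\}$ and $\mu_i=t_i/(1+t_{i+1})$.
\FOR{$i=0,1,2,\dots$}
\STATE $U_{i+1}=Z_i-\eta\nabla g(Z_i)$
\STATE $Z_{i+1}=U_{i+1}+\mu_{i+1}(U_{i+1}-U_i)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Main theorem.}
One statement covers every $\mu\in[0,1)$, with or without warm-up.

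\begin{theorem}[Invariant region and accelerated rate]\label{thm:main}
Let $\rho=(1-\gamma)\rho_\star$, and suppose that
\[
\eta\le\frac{\gamma}{2(1+\delta)(\sigma_1^{1/2}+\rho)^2},\qquad
\rho_0^2:=d(U_0)^2+6\eta\, t_1(1+t_1)\,g(U_0)\le\rho^2 .
\]
Then, for all $i\ge0$, Algorithm~\ref{alg} satisfies
\[
d(U_i)^2\le\min\{1,\,6e^{-\theta i}\}\,\rho_0^2,\qquad
\theta=\frac\gamma4\min\Big\{1-\mu,\ \frac{\eta(1-\delta)\sigma_r}{5(1-\mu)}\Big\}.
\]
In particular, choose
\begin{equation}\label{eq:tuned}
t_1=0,\qquad \eta=\frac{\gamma}{8(1+\delta)\sigma_1},\qquad \mu=1-\sqrt{\frac{\gamma}{40\kappa\tau}} .
\end{equation}
Then every $U_0$ with $d(U_0)\le(1-\gamma)\rho_\star$ gives $d(U_i)\le d(U_0)$ and
\[
d(U_i)^2\le6\exp\Big(-\frac{\gamma^{3/2}\,i}{26\sqrt{\kappa\tau}}\Big)\,d(U_0)^2 .
\]
\end{theorem}

The proof appears after the references and has two ingredients. The first is a sharp bound on how well the gradient points at a nearest minimizer $P$. By Lemma~\ref{lem:aim},
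\[
\ip{\nabla g(U)}{U-P}\ge2\big(1-d(U)/\rho_\star\big)\,g(U)\qquad\text{whenever } d(U)\le\rho_\star .
\]
The second deals with the motion of $P$. The error $O(\mu)$ in \cite{ajayi} comes from a triangle inequality that pays for the change of rotation between iterates. We expand the \emph{squared} distance of the extrapolated point instead. The older iterate then carries a negative coefficient, so aligning it with the wrong rotation only helps.

The next result shows that neither the radius nor the order of the rate can be improved.

\begin{theorem}[Optimality]\label{thm:lower}
Fix $\delta\in[0,1)$.
\begin{itemize}
\item[$i)$] For every $n>r$ and every $X^\star\succeq0$ of rank $r$, there are a map $\A$ with RIP constant $\delta$ and a point $U$ such that $d(U)=\rho_\star$ and $\nabla g(U)=0$.
\item[$ii)$] Fix $\tau\ge1$ with $\kappa\tau>1$, an integer $J\ge1$, and $H<\infty$. There is an instance of rank $r=J+1$, with RIP constant $\delta$ and condition number $\tau$, and there are points $Z_0\notin\M$ arbitrarily close to $\M$, with the following property. Every sequence $Z_i=Z_0-\sum_{j<i}h_{ij}\nabla g(Z_j)$ with $|h_{ij}|\le H$ satisfies
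\[
d(Z_J)\ge\frac12\Big(\frac{\sqrt{\kappa\tau}-1}{\sqrt{\kappa\tau}+1}\Big)^J d(Z_0).
\]
The weights $h_{ij}$ may be chosen adaptively.
\end{itemize}
\end{theorem}

\noindent\textbf{Extensions.}
For data $y=\A(X^\star)+w$, only the part of the noise that correlates with low-rank matrices matters. We measure it by
\[
\xi=\sup\{\ip{w}{\A(X)}: X=X^\top,\ \mathrm{rank}(X)\le2r,\ \|\A(X)\|_2\le1\}\le\|w\|_2 .
\]

\begin{theorem}[Noise]\label{thm:noise}
Let $\gamma\le1/4$, $d(U_0)\le(1-3\gamma)\rho_\star$ and $\xi\le\frac{\gamma^2}{25}\rho_\star\sqrt{(1-\delta)\sigma_r}$. With the parameters \eqref{eq:tuned}, for all $i\ge0$,
\[
d(U_i)^2\le6\exp\Big(-\frac{\gamma^{3/2}\,i}{32\sqrt{\kappa\tau}}\Big)d(U_0)^2+\frac{600\,\xi^2}{\gamma^2(1-\delta)\sigma_r}.
\]
\end{theorem}

The noise term does not grow as $\tau\to\infty$ and $\mu\to1$. Our last result uses a matrix weight, which Theorem~\ref{thm:lower} does not cover, to remove $\tau$ from the rate.

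\begin{theorem}[Preconditioning]\label{thm:prec}
Let $\|U_0U_0^\top-X^\star\|_F\le10^{-4}\sigma_r/\sqrt\kappa$. Run Algorithm~\ref{alg} with the gradient step $U_{i+1}=Z_i-\eta\nabla g(Z_i)(U_0^\top U_0)^{-1}$ and with $\eta=\frac1{16(1+\delta)}$, $\mu=1-\frac1{12\sqrt\kappa}$, $\gamma=\frac12$, $t_1=1$. Then, for all $i\ge0$,
\[
\|U_iU_i^\top-X^\star\|_F\le15\exp\Big(-\frac{i}{192\sqrt\kappa}\Big)\|U_0U_0^\top-X^\star\|_F .
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} applies to the exact setting of \cite{ajayi}. There $t_1=T$, $\mu<10^{-3}$ and $\eta\le0.26/((1+\delta)\sigma_1)$, so our hypotheses hold with $\gamma=0.9$ and $\rho_0^2\le1.01\,d(U_0)^2$. The additive error and the restriction $\tau\le50$ are therefore unnecessary. With warm-up and $\delta\le1/10$, any initial distance below $0.997\,\sigma_r^{1/2}$ is admissible.
\end{remark}

\begin{remark}
The first part of Theorem~\ref{thm:main} shows that estimates of $(1+\delta)\sigma_1$ and $(1-\delta)\sigma_r$ within constant factors suffice for the accelerated order. A suitable start is also computable. For example, if $\delta_{6r}\le1/10$, a number of projected gradient steps logarithmic in $r\tau$ gives $d(U_0)\le\sigma_r^{1/2}/4$ \cite{tu}, and one may take $\gamma=1/2$.
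\end{remark}

\section{Related Work}
Without momentum, linear convergence of factored gradient descent was proved in \cite{tu,bks}; see \cite{cuixu} for a recent general treatment. For arbitrary $\delta<1$, the largest region we know of is due to Bi, Zhang and Lavaei \cite{bi}, who also allow non-quadratic losses. They prove a Polyak--{\L}ojasiewicz (PL) inequality for $d(U)<0.91\sqrt{1-\delta^2}\,\sigma_r^{1/2}$. They prove convergence of gradient descent on the smaller set $\|U_0U_0^\top-X^\star\|_F<2(\sqrt2-1)(1-\delta)\sigma_r$. Both sets lie strictly inside $\{d<\rho_\star\}$. The link between stationary points, the RIP constant and an angle between matrices comes from \cite{zsl,zhangzhang}, and our example for Theorem~\ref{thm:lower}$(i)$ follows that idea. Preconditioning by the Gram matrix of a factor is the idea behind scaled gradient descent. In the rectangular setting, that method needs $O(\kappa\log(1/\varepsilon))$ iterations from an initial error of order $\sigma_r/\sqrt\kappa$ \cite{tong}.

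With momentum, the follow-up \cite{kim} to \cite{ajayi} retains an additive error. Li and Lin \cite{lilin} obtain a $\sqrt\kappa$ dependence using alternating constraints and restarts. Their radius is at most $\sigma_r^{1/2}/(100\kappa\tau^{3/2})$, and their bound on the condition number of the constrained problem is at least of order $\kappa\tau^2$. They ask whether the original method accelerates. The accelerated scheme of \cite{zhou} also has a small region of convergence; see the comparison in \cite{bi}.

For general objectives with a local PL inequality, optimal asymptotic rates are known for the heavy ball method \cite{kassing} and for Nesterov's method \cite{fengyuan}. The latter result applies to $g$ and has a better asymptotic constant than ours, but it quantifies neither the neighborhood nor the prefactor. Aujol et al.\ \cite{aujol} remove uniqueness of the minimizer for \emph{convex} objectives with quadratic growth. Closest to our Lemma~\ref{lem:momentum} is the work of Gupta and Wojtowytsch \cite{gupta}, who combine an aiming condition with a bound on negative curvature; see also \cite{hermant}. The analysis of \cite{gupta} allows curved sets of minimizers in continuous time, but assumes an affine projection in discrete time. Lemma~\ref{lem:momentum} holds for any closed set. Its potential adapts the classical ones of \cite{nesterov,su}, and its energy estimate is of the type used in \cite{jin}.

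\section{Conclusion}
In matrix sensing, the largest radius within which the RIP excludes non-optimal stationary points is also the radius within which Nesterov's method provably accelerates. Two natural questions remain: whether constant momentum achieves this without a warm-up, and whether the accelerated iteration count holds from a random start.

\appendix
\section{Supporting lemmata}

In the first two lemmata, $P\in\M$ is a nearest point to $U$, and
\[
\Delta=U-P,\qquad E=UU^\top-X^\star,\qquad N=\Delta\Delta^\top .
\]
By the solution of the orthogonal Procrustes problem, $P^\top U$ is symmetric and positive semi-definite. Hence $C=P^\top\Delta$ is symmetric. With $M=\Delta^\top\Delta$ and $K=P\Delta^\top+\Delta P^\top$, we have $E=K+N$ and
\begin{equation}\label{eq:K}
\|K\|_F^2=2\|\Delta P^\top\|_F^2+2\|C\|_F^2,\qquad \ip KN=2\ip CM,\qquad \|N\|_F=\|M\|_F\le d(U)^2 .
\end{equation}
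Also, $\|\Delta P^\top\|_F^2=\ip{P^\top P}{M}\ge\sigma_rd(U)^2$. The first lemma is known, and we include its short proof.

\begin{lemma}[\cite{tu,bns}]\label{lem:growth}
$\|E\|_F^2\ge\frac45\max\{\|\Delta P^\top\|_F^2,\|\Delta U^\top\|_F^2\}\ge\frac45\sigma_r\,d(U)^2$.
\end{lemma}
\begin{proof}
By \eqref{eq:K} and $P^\top U=P^\top P+C$,
\[
\|E\|_F^2=\|M+\sqrt2C\|_F^2+(4-2\sqrt2)\ip{P^\top U}{M}+(2\sqrt2-2)\|\Delta P^\top\|_F^2 .
\]
The first two terms are nonnegative, and $2\sqrt2-2>4/5$. This computation uses only $P^\top U=U^\top P\succeq0$, so the roles of $U$ and $P$ can be exchanged.
\end{proof}

\begin{lemma}[Sharp aiming inequality]\label{lem:aim}
If $d(U)\le\alpha\rho_\star$ with $\alpha\in(0,1]$, then
\[
2\ip{\nabla g(U)}{\Delta}=\ip{\A(E)}{\A(E+N)}\ge(1-\alpha)\|\A(E)\|_2^2 ,
\]
where the equality refers to noiseless data.
\end{lemma}
\begin{proof}
The equality follows from $U\Delta^\top+\Delta U^\top=E+N$. For the inequality we may assume $\nu:=\|N\|_F>0$. Write $K=2xN+K_\perp$ with $K_\perp\perp N$, and put $h=\|K_\perp\|_F/\nu$ and $z=\delta/\sqrt{1-\delta^2}$.

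By \eqref{eq:K}, $x=\ip CM/\nu^2$, so $\|C\|_F^2\ge x^2\nu^2$. Thus $\nu^2(4x^2+h^2)=\|K\|_F^2\ge2\sigma_rd(U)^2+2x^2\nu^2$. Since $\nu\le d(U)^2$,
\begin{equation}\label{eq:hx}
h^2+2x^2\ge\frac{2\sigma_r}{d(U)^2}\ge\frac{2\sigma_r}{\alpha^2\rho_\star^2}=\frac{2+z^2}{\alpha^2}.
\end{equation}
Let $Y=\alpha E+N$. The claim is that $\ip{\A(E)}{\A(Y)}\ge0$. We have $E=(2x+1)N+K_\perp$, and the pairs $(E,Y)$ and $(E,N)$ have the same Gram determinant $\nu^4h^2$. Therefore
\[
\ip EY=\nu^2p,\qquad \|E\|_F^2\|Y\|_F^2=\nu^4(p^2+h^2),\qquad p:=\alpha\big(h^2+(2x+1)^2\big)+2x+1 .
\]
By \eqref{eq:hx}, $hz\le\frac{\alpha h^2}{2}+\frac{z^2}{2\alpha}\le\alpha h^2+\alpha x^2-\frac1\alpha$. Consequently
\[
p-hz\ge3\alpha x^2+(4\alpha+2)x+\alpha+1+\tfrac1\alpha\ge0,
\]
because this quadratic in $x$ has discriminant $4(\alpha-1)(\alpha+2)\le0$. Now $p\ge hz$ gives $p\ge\delta\sqrt{p^2+h^2}$, that is, $\ip EY\ge\delta\|E\|_F\|Y\|_F$.

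Every linear combination of $E$ and $Y$ is symmetric, with range inside that of $[U\ P]$, so it has rank at most $2r$. Polarizing the RIP gives $\ip{\A(E)}{\A(Y)}\ge\ip EY-\delta\|E\|_F\|Y\|_F\ge0$.
\end{proof}

The next lemma is the analysis of momentum. It uses no matrix structure.

\begin{lemma}[Momentum near an arbitrary closed set]\label{lem:momentum}
Let $d$ be the distance to a nonempty closed subset of a Euclidean space. Let $F\ge0$ be a function, $Z\mapsto Z^+$ a map, and $\Omega$ a subset of the space. Let $\rho,q>0$ and $\zeta\ge0$. Suppose that all $U,Z\in\Omega$ with $d(U),d(Z)\le\rho$ satisfy
\begin{align}
d(Z^+)^2+\gamma F(Z^+)&\le d(Z)^2+\zeta,\tag{H1}\\
F(Z^+)+\|Z^+-U\|^2&\le F(U)+\Big(1+\rho^{-1}\sqrt{2F(U)+2\|Z-U\|^2}\Big)\|Z-U\|^2,\tag{H2}\\
F(U)&\ge q\,d(U)^2.\tag{H3}
\end{align}
Run Algorithm~\ref{alg} with $U_{i+1}=Z_i^+$. Define
\[
\theta=\frac\gamma4\min\Big\{1-\mu,\frac{q}{2(1-\mu)}\Big\},\qquad
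\rho_0^2=d(U_0)^2+3t_1(1+t_1)F(U_0),\qquad
\omega=\frac{3\zeta}{(1-\mu)\theta},
\]
and assume $\rho_0^2+\omega\le\rho^2$. If $i\ge1$ and $U_j,Z_j\in\Omega$ for all $j<i$, then
\[
\max\big\{d(U_i)^2,\ 2t_i(1+t_i)\|U_i-U_{i-1}\|^2\big\}\le\min\{1,6e^{-\theta i}\}\rho_0^2+\omega .
\]
\end{lemma}

\begin{proof}
Write $D_i=d(U_i)^2$, $F_i=F(U_i)$, $v_i=\|U_i-U_{i-1}\|$ and $b_i=3t_i(1+t_i)$. Recall that $1+T=1/(1-\mu)$.

\emph{Step 1: the potential.} Let $P$ be a point of the closed set nearest to $U_i$. For $s\ge0$,
\[
\|U_i+s(U_i-U_{i-1})-P\|^2=(1+s)D_i-s\|U_{i-1}-P\|^2+s(1+s)v_i^2 .
\]
Since $\|U_{i-1}-P\|^2\ge D_{i-1}$, it follows that
\begin{equation}\label{eq:psi}
0\le d\big(U_i+s(U_i-U_{i-1})\big)^2\le\psi_i(s):=(1+s)D_i-sD_{i-1}+s(1+s)v_i^2 .
\end{equation}
For $i\ge1$ define
\[
\Phi_i=(1+t_i)(D_i+\gamma F_i)-t_iD_{i-1}+b_i(v_i^2+F_i).
\]
Directly from this definition,
\begin{equation}\label{eq:lowerPhi}
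\Phi_i\ge\psi_i(t_i)+2t_i(1+t_i)(v_i^2+F_i),\qquad D_i\le\frac{\Phi_i+t_iD_{i-1}}{1+t_i}.
\end{equation}
Conditions (H1) and (H2) with $U=Z=U_0$ give $D_1+\gamma F_1\le D_0+\zeta$ and $v_1^2+F_1\le F_0$. Hence $\Phi_1\le\rho_0^2+(1+T)\zeta$.

\emph{Step 2: one iteration.} Suppose that $U_i,Z_i\in\Omega$ and $D_i,\Phi_i\le\rho^2$. The function $\psi_i$ is convex and $0\le\mu_i\le t_i$. So \eqref{eq:psi} and \eqref{eq:lowerPhi} give
\[
d(Z_i)^2\le\psi_i(\mu_i)\le\max\{D_i,\Phi_i\}\le\rho^2,
\]
and the hypotheses apply to the pair $(U_i,Z_i)$. By (H1), \eqref{eq:psi} and $\mu_i\le1$,
\begin{equation}\label{eq:D}
D_{i+1}+\gamma F_{i+1}\le D_i+\mu_i(D_i-D_{i-1})+2\mu_iv_i^2+\zeta .
\end{equation}
We have $\|Z_i-U_i\|=\mu_iv_i\le v_i$. If $t_i>0$, then \eqref{eq:lowerPhi} and $\psi_i\ge0$ give $\rho^{-1}\sqrt{2F_i+2v_i^2}\le1/t_i$. Moreover, $\mu_i(1+1/t_i)=(1+t_i)/(1+t_{i+1})\le1$. Thus (H2) gives
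\begin{equation}\label{eq:energy}
v_{i+1}^2+F_{i+1}\le\mu_iv_i^2+F_i .
\end{equation}
This also holds if $t_i=0$, since then $Z_i=U_i$.

Multiply \eqref{eq:D} by $1+t_{i+1}$ and \eqref{eq:energy} by $b_{i+1}$, and add. Using $(1+t_{i+1})\mu_i=t_i$, we obtain
\[
\Phi_{i+1}\le(1+t_i)D_i-t_iD_{i-1}+t_i(2+3t_{i+1})v_i^2+b_{i+1}F_i+(1+T)\zeta .
\]
Equivalently,
\begin{equation}\label{eq:dPhi}
\Phi_{i+1}\le\Phi_i-t_i\big[1-3(t_{i+1}-t_i)\big]v_i^2-\big[\gamma(1+t_i)-(b_{i+1}-b_i)\big]F_i+(1+T)\zeta .
\end{equation}
Both brackets are nonnegative, because $t_{i+1}-t_i\le\gamma/6$ and
\[
b_{i+1}-b_i=3(t_{i+1}-t_i)(1+t_i+t_{i+1})\le\gamma(1+t_i).
\]
Hence $\Phi_{i+1}\le\Phi_i+(1+T)\zeta$.

\emph{Step 3: contraction after the warm-up.} Suppose in addition that $t_i=T$. Since $d$ is $1$-Lipschitz, $T(D_i-D_{i-1})\le2T\sqrt{D_i}\,v_i\le D_i+T^2v_i^2$. Together with (H3), this gives
\[
\Phi_i\le\tfrac2qF_i+4T(1+T)v_i^2+3(1+T)^2F_i .
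\]
By definition, $\theta\le\frac{\gamma}{4(1+T)}$ and $\theta\le\frac{\gamma q(1+T)}8$. So $\theta\Phi_i\le Tv_i^2+\gamma(1+T)F_i$, and \eqref{eq:dPhi} yields
\[
\Phi_{i+1}\le(1-\theta)\Phi_i+(1+T)\zeta .
\]

\emph{Step 4: induction.} Let $i_0$ be the first index with $t_{i_0}=T$. Then $i_0\le2+6T/\gamma$, so $\theta i_0\le\frac{1-\mu}2+\frac{3\mu}2\le\frac32$. Put $\chi_i=(1-\theta)^{\max\{i-i_0,0\}}$. If Steps 2 and 3 apply at all relevant indices before $i$, then
\[
\Phi_i\le\chi_i\rho_0^2+(1+T)\zeta\,(i_0+1/\theta)\le\chi_i\rho_0^2+\omega\le\rho^2 .
\]
The second inequality in \eqref{eq:lowerPhi} then gives $D_i\le\rho_0^2+\omega\le\rho^2$ inductively. So the assumptions of Step 2 persist as long as the iterates lie in $\Omega$.

Next, $D_i\le\frac43\chi_i\rho_0^2+\omega$. This is already known for $i\le i_0$. For $i>i_0$ it follows by induction from $D_i\le(1-\mu)\Phi_i+\mu D_{i-1}$ and
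\[
1-\mu+\frac{4\mu}{3(1-\theta)}\le1-\mu+\frac{16\mu}{3(3+\mu)}\le\frac43 .
\]
Finally, $\frac43\chi_i\le\frac43e^{3/2}e^{-\theta i}\le6e^{-\theta i}$. This proves the bound on $D_i$. The bound on $v_i$ follows from the bound on $\Phi_i$ and \eqref{eq:lowerPhi}.
\end{proof}

The last lemma collects the estimates for one gradient step. We allow noise and a preconditioner, so that it serves all three upper bounds.

Fix an $r\times r$ matrix $B\succ0$. Let $\ip VW_B=\mathrm{Tr}(VBW^\top)$, with norm $\|\cdot\|_B$, and let $Z^+=Z-\eta\nabla g(Z)B^{-1}$. For $y=\A(X^\star)+w$ define
\[
a(U)=\|\A(UU^\top-X^\star)\|_2,\qquad e(U)=a(U)+\xi,\qquad F(U)=2\eta g(U)+\tfrac\eta2\big(5\xi^2-\|w\|_2^2\big).
\]
Then $F=\frac\eta2\big(a^2-2\ip w{\A(UU^\top-X^\star)}+5\xi^2\big)$, and the inner product is at most $a\xi$ in absolute value. Completing squares gives
\begin{equation}\label{eq:F}
\max\big\{\tfrac14\eta e^2,\ \tfrac25\eta a^2\big\}\le F\le\tfrac\eta2(a^2+2a\xi+5\xi^2).
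\end{equation}
If $w=0$, then $e=a$ and $F=2\eta g=\eta a^2/2$.

Put $\beta=\sqrt{1+\delta}/\lambda_{\min}(B)$. Call $U$ \emph{$\Lambda$-bounded} if $(1+\delta)\|UB^{-1/2}\|_2^2\le\Lambda$. For $\Lambda$-bounded $U,V$ and any $W$, the RIP gives
\begin{equation}\label{eq:basic}
\begin{gathered}
\|\A(WW^\top)\|_2\le\beta\|W\|_B^2,\qquad \|\A(UW^\top+WU^\top)\|_2\le2\sqrt\Lambda\,\|W\|_B,\\
\|\A(UU^\top-VV^\top)\|_2\le2\sqrt\Lambda\,\|U-V\|_B .
\end{gathered}
\end{equation}
The third bound is the second one applied at $(U+V)/2$ with $W=U-V$.

\begin{lemma}[One gradient step]\label{lem:step}
Let $Z$ be $\Lambda$-bounded, let $P\in\M$, and put $E=ZZ^\top-X^\star$ and $N=(Z-P)(Z-P)^\top$.
\begin{itemize}
\item[$(a)$] $\|Z^+-P\|_B^2\le\|Z-P\|_B^2-\eta\ip{\A(E)-w}{\A(E+N)}+\eta^2\Lambda\, e(Z)^2$.
\item[$(b)$] Suppose also that $U$ and $Z^+$ are $\Lambda$-bounded, that $\eta(2\Lambda+\beta e(Z))\le1$, and that $4\eta\beta^2\rho^2\le1$. Then $F(Z^+)\le F(Z)$, and (H2) holds in the norm $\|\cdot\|_B$.
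\end{itemize}
\end{lemma}
\begin{proof}
For symmetric $X$ of rank at most $2r$ we have $|\ip{\A(E)-w}{\A(X)}|\le e(Z)\|\A(X)\|_2$. Let $G=\nabla g(Z)B^{-1}$. Then
\[
\ip GW_B=\tfrac12\ip{\A(E)-w}{\A(ZW^\top+WZ^\top)},
\]
so $\|G\|_B\le\sqrt\Lambda\,e(Z)$ by \eqref{eq:basic}. For $W=Z-P$ we have $ZW^\top+WZ^\top=E+N$. Expanding $\|Z-P-\eta G\|_B^2$ proves $(a)$.

For $(b)$, use the following identity, valid for any $V=Z+W$:
\[
g(V)=g(Z)+\ip GW_B+\tfrac12\ip{\A(E)-w}{\A(WW^\top)}+\tfrac14\|\A(VV^\top-ZZ^\top)\|_2^2 .
\]
Taking $V=Z^+$ and then $V=U$, and using \eqref{eq:basic}, we get
\begin{align*}
F(Z^+)&\le F(Z)-\big(2-\eta(2\Lambda+\beta e(Z))\big)\eta^2\|G\|_B^2\le F(Z)-\eta^2\|G\|_B^2,\\
F(Z)&\le F(U)+2\eta\ip G{Z-U}_B+\eta\beta e(Z)\|Z-U\|_B^2 .
\end{align*}
Add these to the expansion of $\|Z^+-U\|_B^2=\|Z-U-\eta G\|_B^2$. The terms in $G$ cancel, leaving
\[
F(Z^+)+\|Z^+-U\|_B^2\le F(U)+\big(1+\eta\beta e(Z)\big)\|Z-U\|_B^2 .
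\]
By \eqref{eq:basic}, \eqref{eq:F} and $\eta\Lambda\le1$,
\[
e(Z)\le e(U)+2\sqrt\Lambda\,\|Z-U\|_B\le\frac2{\sqrt\eta}\sqrt{2F(U)+2\|Z-U\|_B^2}.
\]
Since $2\beta\sqrt\eta\le1/\rho$, this proves (H2).
\end{proof}

\section{Detailed proof of Theorem~\ref{thm:main}}
We apply Lemma~\ref{lem:momentum} with $\Omega=\R^{n\times r}$, $F=2\eta g$ and $\zeta=0$. Take $B=I$ and $\Lambda=(1+\delta)(\sigma_1^{1/2}+\rho)^2$. Then $\beta=\sqrt{1+\delta}$ and $\eta\Lambda\le\gamma/2$, and every point with $d\le\rho$ is $\Lambda$-bounded.

Let $d(U),d(Z)\le\rho$, and let $P\in\M$ be nearest to $Z$. Lemma~\ref{lem:step}$(a)$ and Lemma~\ref{lem:aim}, with $\alpha=1-\gamma$, give
\begin{equation}\label{eq:fejer}
d(Z^+)^2\le d(Z)^2-\eta\gamma\,a(Z)^2+\tfrac{\eta\gamma}2a(Z)^2=d(Z)^2-\gamma F(Z).
\end{equation}
In particular, $Z^+$ is $\Lambda$-bounded. Because $\rho\le(1-\gamma)\sigma_1^{1/2}$,
\[
\beta a(Z)\le(1+\delta)\rho\,(2\sigma_1^{1/2}+\rho)\le2(1-\gamma)\Lambda .
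\]
Hence $\eta(2\Lambda+\beta a(Z))\le\gamma(2-\gamma)\le1$. Also $4\eta\beta^2\rho^2\le\eta\Lambda\le1$. Lemma~\ref{lem:step}$(b)$ now gives (H2) and $F(Z^+)\le F(Z)$. The latter turns \eqref{eq:fejer} into (H1). Lemma~\ref{lem:growth} and the RIP give (H3) with $q=\frac25\eta(1-\delta)\sigma_r$.

Lemma~\ref{lem:momentum} yields the first claim. The step size in \eqref{eq:tuned} is admissible because $\rho\le\sigma_1^{1/2}$. For those parameters, $\rho_0=d(U_0)$ and $(1-\mu)^2=\eta(1-\delta)\sigma_r/5$. Therefore
\[
\theta=\frac{\gamma(1-\mu)}4=\frac{\gamma^{3/2}}{4\sqrt{40\kappa\tau}}\ge\frac{\gamma^{3/2}}{26\sqrt{\kappa\tau}},
\]
which gives the second claim. \qed

\section{Proof of Theorem~\ref{thm:lower}}
Let $\mathcal H$ be a self-adjoint operator on symmetric matrices with spectrum in $[1-\delta,1+\delta]$. Taking the $A_i$ to be the images of an orthonormal basis under $\mathcal H^{1/2}$ gives $\A^\dagger\A=\mathcal H$, and this $\A$ has the RIP with constant $\delta$. So it suffices to construct $\mathcal H$. We use coordinates in which the $j$th column of $U^\star$ is $\sigma_j^{1/2}\mathbf e_j$.

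\medskip\noindent\emph{Part $i)$.} Choose $\phi\in(0,\pi/2]$ with $\sin^2\phi=2(1-\delta^2)/(2-\delta^2)$, and put
\[
u=\cos\phi\,\mathbf e_r+\sin\phi\,\mathbf e_{r+1},\qquad v=-\sin\phi\,\mathbf e_r+\cos\phi\,\mathbf e_{r+1}.
\]
Let $U$ be $U^\star$ with its last column replaced by $\sigma_r^{1/2}\cos\phi\;u$. The matrix $U^{\star\top}U$ is diagonal and nonnegative, so $d(U)=\|U-U^\star\|_F=\sigma_r^{1/2}\sin\phi=\rho_\star$.

The matrices $M_1=(uv^\top+vu^\top)/\sqrt2$ and $M_2=-vv^\top$ are orthonormal, and
\[
E=UU^\top-X^\star=\sigma_r\sin\phi\,\big(\sqrt2\cos\phi\,M_1+\sin\phi\,M_2\big).
\]
Since $\cos^2\phi=\delta^2/(2-\delta^2)$, the normalized matrix is $\widehat E=E/\|E\|_F=\delta M_1+\sqrt{1-\delta^2}\,M_2$. Let $\mathcal Q$ be the orthogonal reflection that exchanges the unit vectors $\widehat E$ and $M_1$, and put $\mathcal H=\mathcal I-\delta\mathcal Q$. Its eigenvalues are $1\pm\delta$, and $\mathcal H(\widehat E)=\sqrt{1-\delta^2}\,M_2$. As $v^\top U=0$, we conclude that $\nabla g(U)=\mathcal H(E)U=0$.

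\medskip\noindent\emph{Part $ii)$.} We embed the classical Chebyshev argument for quadratics \cite{ny}. Take $r=J+1$ and $n=r+1$. Let $\mathsf T_J$ be the Chebyshev polynomial of degree $J$ transplanted to $[1-\delta,(1+\delta)\tau]$. It takes the values $\pm1$ alternately at points $\lambda_1>\dots>\lambda_r$, which include both endpoints. Write $\lambda_j=(1-\delta)(\kappa\tau)^{s_j}$, where $1=s_1>\dots>s_r=0$.

Set $\sigma_j=\tau^{s_j}$. For each $j\le r$, let $\mathcal H$ multiply the entries $(n,j)$ and $(j,n)$ by $(1-\delta)\kappa^{s_j}$, and let it fix all other entries. The Hessian of $g$ at $U^\star$ is
\[
\mathcal L(W)=\mathcal H(U^\star W^\top+WU^{\star\top})\,U^\star .
\]
If $W_j\in\R^{n\times r}$ is the matrix unit in position $(n,j)$, then $\mathcal L(W_j)=\lambda_jW_j$.

Let $\ell_j$ be the Lagrange basis for the nodes $\lambda_j$, and put $S=\sum_j|\ell_j(0)|$. The signs of the $\ell_j(0)$ alternate, so
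\[
S=|\mathsf T_J(0)|\le\Big(\frac{\sqrt{\kappa\tau}+1}{\sqrt{\kappa\tau}-1}\Big)^J .
\]
Let $W=\sum_j(|\ell_j(0)|/S)^{1/2}W_j$ and $Z_0=U^\star+\epsilon W$ with $\epsilon>0$. Every matrix in $\M$ has zero last row. Hence $d(Z)$ is at least the norm of the last row of $Z$, and $d(Z_0)=\epsilon$.

Taylor expansion and induction over the $J$ steps give $Z_J=U^\star+\epsilon\,p(\mathcal L)W+O(\epsilon^2)$. Here $p$ is a polynomial determined by the weights, with degree at most $J$ and $p(0)=1$. The remainder is uniform over all weights with $|h_{ij}|\le H$. By Jensen's inequality, the last row of $p(\mathcal L)W$ has norm
\[
\Big(\sum_j\frac{|\ell_j(0)|}S\,p(\lambda_j)^2\Big)^{1/2}\ge\frac1S\Big|\sum_j\ell_j(0)p(\lambda_j)\Big|=\frac1S .
\]
So $d(Z_J)\ge\epsilon/(2S)$ for all sufficiently small $\epsilon$, simultaneously for all admissible weights. \qed

\section{Proof of Theorem~\ref{thm:noise}}
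Take $B=I$, $\Omega=\R^{n\times r}$, $\rho=(1-2\gamma)\rho_\star$ and $\Lambda=4(1+\delta)\sigma_1$. Then $\eta\Lambda=\gamma/2$, and every point with $d\le\rho_\star$ is $\Lambda$-bounded. By \eqref{eq:F} and Lemma~\ref{lem:growth}, (H3) holds with $q=\frac8{25}\eta(1-\delta)\sigma_r$. Put $\zeta=8\eta\xi^2/\gamma$. Since $(1-\mu)^2=\eta(1-\delta)\sigma_r/5$, the constants of Lemma~\ref{lem:momentum} are
\[
\theta=\frac{\gamma(1-\mu)}5\ge\frac{\gamma^{3/2}}{32\sqrt{\kappa\tau}},\qquad
\omega=\frac{600\,\xi^2}{\gamma^2(1-\delta)\sigma_r}\le\gamma^2\rho_\star^2 .
\]
In particular, $d(U_0)^2+\omega\le\rho^2$.

Let $d(U),d(Z)\le\rho$, let $P\in\M$ be nearest to $Z$, and write $a=a(Z)$. Lemma~\ref{lem:growth} and $\kappa\rho_\star^2\le8\sigma_r$ give
\[
\|\A(N)\|_2\le\sqrt{1+\delta}\,\rho_\star\, d(Z)\le\sqrt{10}\,a .
\]
So $|\ip w{\A(E+N)}|\le5a\xi$. Combining Lemma~\ref{lem:step}$(a)$, the inequality in Lemma~\ref{lem:aim} with $\alpha=1-2\gamma$, and \eqref{eq:F}, we get
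\begin{align*}
d(Z^+)^2+\gamma F(Z)-d(Z)^2
&\le\eta\big[-2\gamma a^2+5a\xi+\tfrac\gamma2(a+\xi)^2+\tfrac\gamma2(a^2+2a\xi+5\xi^2)\big]\\
&=\eta\big[-\gamma a^2+(5+2\gamma)a\xi+3\gamma\xi^2\big]\le\zeta .
\end{align*}
The last step maximizes over $a$ and uses $\gamma\le1/4$.

Since $\zeta\le\omega$, we have $d(Z^+)^2\le\rho^2+\omega\le\rho_\star^2$, so $Z^+$ is $\Lambda$-bounded. Next, $\xi\le\sigma_1$ gives $\beta e(Z)\le3(1+\delta)\sigma_1+\beta\xi\le\Lambda$. Hence $\eta(2\Lambda+\beta e(Z))\le3\gamma/2\le1$. Also $4\eta\beta^2\rho^2\le\eta\Lambda\le1$. Lemma~\ref{lem:step}$(b)$ gives (H2) and $F(Z^+)\le F(Z)$, and therefore (H1). Lemma~\ref{lem:momentum} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:prec}}
Let $B=U_0^\top U_0$ and $\epsilon_0=\|U_0U_0^\top-X^\star\|_F$, and let $d_B$ be the distance to $\M$ in the norm $\|\cdot\|_B$. We apply Lemma~\ref{lem:momentum} in this norm, with $\zeta=0$ and
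\[
\Omega=\{U:\|U-U_0\|_B\le\sigma_r/8\},\qquad \rho=\frac{\sigma_r}{8\sqrt\kappa},\qquad \Lambda=4(1+\delta).
\]
Weyl's inequality gives $\lambda_{\min}(B)\ge\sigma_r/2$. Hence $\beta\le2\sqrt{1+\delta}/\sigma_r$, and $\|WB^{-1/2}\|_2\le2\|W\|_B/\sigma_r$ for all $W$. The matrix $U_0B^{-1/2}$ has orthonormal columns. It follows that every $U$ with $\|U-U_0\|_B\le\sigma_r/2$ is $\Lambda$-bounded, and that $U^\top U\succeq\frac9{16}B$ on $\Omega$.

\emph{The hypotheses.} For $U\in\Omega$, Lemma~\ref{lem:growth} gives
\begin{equation}\label{eq:Bgrowth}
\|UU^\top-X^\star\|_F^2\ge\tfrac45\|\Delta U^\top\|_F^2\ge\tfrac9{20}\|\Delta\|_B^2\ge\tfrac49d_B(U)^2 .
\end{equation}
So (H3) holds with $q=1/(72\kappa)$, and $\theta=1/(96\sqrt\kappa)$.

Let $Z\in\Omega$ with $d_B(Z)\le\rho$, and let $P\in\M$ attain $d_B(Z)$. By \eqref{eq:basic} and \eqref{eq:Bgrowth},
\[
\|\A(N)\|_2\le\beta\rho\,d_B(Z)\le\tfrac38a(Z).
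\]
Since $\eta\Lambda=1/4$, Lemma~\ref{lem:step}$(a)$ gives $\|Z^+-P\|_B^2\le d_B(Z)^2-\frac12F(Z)$. Thus $P$ and $Z^+$ lie within $3\sigma_r/8$ of $U_0$, and both are $\Lambda$-bounded. Then $a(Z)\le2\sqrt\Lambda\rho$, so $\eta(2\Lambda+\beta a(Z))\le\frac12+\frac1{16}$. Also $4\eta\beta^2\rho^2\le\frac1{64}$. Lemma~\ref{lem:step}$(b)$ now gives (H2) and $F(Z^+)\le F(Z)$, and hence (H1). The initial condition holds because
\[
\rho_0^2=d_B(U_0)^2+6F(U_0)\le\big(\tfrac94+\tfrac3{16}\big)\epsilon_0^2\le4\epsilon_0^2\le\rho^2 .
\]

\emph{The iterates stay in $\Omega$.} Suppose that $U_j,Z_j\in\Omega$ for all $j<i$. As $t_j\ge1$, Lemma~\ref{lem:momentum} gives $\|U_j-U_{j-1}\|_B\le\sqrt6\,e^{-\theta j/2}\epsilon_0$ for $1\le j\le i$. Therefore
\[
\sum_{j=1}^i\|U_j-U_{j-1}\|_B\le\frac{2\sqrt6}\theta\,\epsilon_0\le471\sqrt\kappa\,\epsilon_0<\frac{\sigma_r}{16}.
\]
Both $\|U_i-U_0\|_B$ and $\|Z_i-U_0\|_B$ are at most twice this sum, so $U_i,Z_i\in\Omega$.

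By induction, Lemma~\ref{lem:momentum} applies at every $i$, and $d_B(U_i)\le2\sqrt6\,e^{-\theta i/2}\epsilon_0$. If $P$ attains $d_B(U_i)$, then $\|P-U_0\|_B\le\sigma_r/4$, and
\[
\|U_iU_i^\top-X^\star\|_F\le\big(\|U_iB^{-1/2}\|_2+\|PB^{-1/2}\|_2\big)\,d_B(U_i)\le3\,d_B(U_i)\le15\,e^{-\theta i/2}\epsilon_0 .
\]
This is the stated bound. \qed

\end{document}
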